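# The Price of Distance Adaptation for Muon: What a Scale Rule Must Observe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive versions of Muon keep the orthogonalized direction and compute its scale from statistics of the run. We determine, up to logarithmic factors, how well three natural classes of such rules can perform. Consider $T$ exact gradients of a smooth star-convex objective in the spectral norm. Suppose the distance $D$ to a minimizer is known within a factor $\rho$, and the smoothness constant $L$ within a factor $\ell$. Relative to the tuned rate $LD^2/T$, the best rule that observes the trajectory and all Frobenius inner products of gradients loses a factor $\min\{T,\rho^2\}$, as much as a rule that does not adapt. Observing nuclear norms as well lowers the optimal loss to $\min\{T,\rho^{1/2},\ell^{1/3}\}$. One further number per step, the inner product of the gradient with the displacement, removes the polynomial loss. The lower bounds allow randomization, momentum, weight decay, restarts, and averaging. In Euclidean geometry, by contrast, the trajectory alone suffices. Finally, we show that grid search is essentially optimal among all coordinatewise scale-free methods.

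## 1 Introduction

The cost of a learning-rate search has motivated many methods that infer their scale during training. Two principles are widely used. Distance over gradients (DoG) sets the step from the distance traveled and the sizes of past gradients (Ivgi et al., 2023; Khaled et al., 2023). D-Adaptation builds a lower bound on the distance to a solution from inner products between gradients and displacements (Defazio and Mishchenko, 2023). In Euclidean convex optimization, both lead to methods that pay only logarithmic factors for an unknown distance.

Muon replaces the momentum matrix by its polar factor (Jordan et al., 2024). With recentering and a tuned radius, it attains the width-independent rate $\widetilde O(LD^2/T)$ on smooth star-convex objectives (Kovalev, 2025). Demidovich et al. (2026) asked whether the radius can be chosen adaptively and proposed three rules. Their trajectory rule, DA-Muon, needs no problem constants, but its guarantee assumes a bounded trajectory. Their other rules, SC-Muon and DF-Muon, take $L$ as an input. It is not apparent from these results whether a better rule or analysis could dispense with both requirements.

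We show that the answer depends on what the rule observes. Trajectories and gradient norms are polynomially insufficient, however they are processed and even without noise. The statistic behind D-Adaptation is sufficient. Orthogonalization therefore separates the two Euclidean principles.

**Contributions.** Let $\rho$ and $\ell$ be the multiplicative uncertainties in $D$ and $L$. The *price* of a rule is its worst-case error divided by $LD^2/T$.

1. **Trajectory and Frobenius statistics give no polynomial gain.** Their optimal price is
$$\widetilde\Theta\bigl(\min\{T,\rho^2\}\bigr),$$
even when $L$ is known. A nonadaptive rule attains it.

2. **Dual norms give a square-root and a cube-root law.** If nuclear norms of gradients and momenta are also observed, the optimal price is
$$\widetilde\Theta\bigl(\min\{T,\rho^{1/2},\ell^{1/3}\}\bigr).$$
This is our main result. Its proof constructs two objectives, with minimizers at very different distances, on which all these observations agree exactly.

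3. **One displacement statistic removes the polynomial price.** A rule that also reads $\langle g_k,x_k-x_0\rangle$ has price $O(\log(2\rho T))$ without any knowledge of $L$.

4. **Grid search is optimal for scale-free methods.** Consider any method that is invariant under coordinatewise rescaling of gradients, and let it submit $K$ candidates for a final loss comparison. Up to logarithms and powers of $K$, its price is at least $\min\{T,\rho^{2/K}\}$. A geometric grid of fixed radii attains $\rho^{2/K}$.

For example, take $\rho=T$ and $L$ unknown. Up to logarithms, the best guarantees for the first three classes are then $LD^2$, $LD^2/\sqrt T$, and $LD^2/T$.

## 2 Problem Setup and Assumptions

We minimize a differentiable function $f$ on $\mathbb R^{d\times d}$ from an initial point $x_0$. The norm $\|\cdot\|$ is the spectral norm, its dual $\|\cdot\|_*$ is the nuclear norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. If $m=U\Sigma V^\top$ is a singular value decomposition with only the nonzero singular values kept, the Muon direction is $u(m)=UV^\top$. Thus
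$$\|u(m)\|\le1,\qquad \langle m,u(m)\rangle=\|m\|_*.$$
Our upper bounds use only these two properties and hold in every norm.

**Assumption 2.1 (Smoothness).** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.

**Assumption 2.2 (Star-convexity).** Some global minimizer $x^\star$ satisfies $\|x^\star-x_0\|\le D$ and
$$f(x)-f(x^\star)\le\langle\nabla f(x),x-x^\star\rangle\quad\text{for all }x.$$

Let $\mathcal F(L,D)$ be the class of such objectives. Write $f^\star=f(x^\star)$ and $g_k=\nabla f(x_k)$.

**Definition 2.3 (Scale rule).** For $k=0,\dots,T-1$, a scale rule chooses weights $\alpha_{kj}\ge0$ with $\alpha_{kk}>0$, and then weights $\omega_{kj}\ge0$. It sets
$$m_k=\sum_{j\le k}\alpha_{kj}g_j,\qquad u_k=u(m_k),\qquad x_{k+1}=x_0-\sum_{j\le k}\omega_{kj}u_j,$$
and returns $x_T$. The weights are arbitrary measurable functions of a random seed and of the statistics available so far. There are three levels of statistics:

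- **Level 1:** the matrices $u_j$, hence the whole trajectory, and all products $\langle g_i,g_j\rangle$.
- **Level 2:** in addition, the numbers $\langle g_j,u_j\rangle$ and the dual norm of every nonnegative combination of gradients.
- **Level 3:** in addition, the numbers $\langle g_j,x_j-x_0\rangle$.

The definition includes exponential and Nesterov momentum, recentering toward $x_0$, restarts, averaging, and returning an earlier iterate. Our hard instances have $x_0=0$, so they also cover ordinary weight decay. Loss values are not observed.

We choose units so that $D\in[1,\rho]$ and $L\in[1,\ell]$. The rule knows $T,\rho,\ell,d$. Adapting the price of adaptivity of Carmon and Hinder (2024), define
$$\mathrm{PoA}_i=\inf_{\text{level-}i\text{ rules}}\ \sup_{d}\ \sup_{D\in[1,\rho],\,L\in[1,\ell]}\ \sup_{f\in\mathcal F(L,D)}\frac{\mathbb E[f(x_T)-f^\star]}{LD^2/T}.$$
Throughout, $T,\rho,\ell\ge1$, and $c,C>0$ are universal constants.

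**Information map.**

| Level | Examples | Optimal price, up to logarithms |
|---|---|---|
| 1 | DA-Muon; DoG or AdaGrad scales with Frobenius norms | $\min\{T,\rho^2\}$ |
| 2 | the same scales with nuclear norms | $\min\{T,\rho^{1/2},\ell^{1/3}\}$ |
| 3 | D-Adaptation certificates | $1$ |

## 3 Trajectory and Frobenius Rules

The nonadaptive baseline is recentered Muon without momentum. It is the Frank–Wolfe method on a ball around $x_0$ (Jaggi, 2013; Pethick et al., 2025).

> **Algorithm 1: Fixed radius**
>
> **Input:** radius $R$ and number of steps $N$.
>
> For $k=0,\dots,N-1$, set $\beta_k=2/(k+2)$ and
> $$x_{k+1}=x_0+(1-\beta_k)(x_k-x_0)-\beta_kR\,u(g_k).$$

**Theorem 3.1 (Price at level 1).**
$$\frac{c\min\{T,\rho^2\}}{\log(2T)}\le\mathrm{PoA}_1\le8\min\{T,\rho^2\}.$$
The upper bound is attained by Algorithm 1 with $R=\rho$ or by returning $x_0$. The lower bound holds even for convex objectives and $\ell=1$.

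The upper bound is proved in Appendix A and the lower bound in Appendix B.

The obstruction is that the polar factor moves at full speed along arbitrarily weak gradient components. A long, steady drift may therefore indicate a strong pull toward a distant minimizer. It may also come from a negligible pull that carries the iterate away from a nearby one. On our instances, DA-Muon with initial scale $r$ travels a distance of at least $r2^{\sqrt T-1}$ although a minimizer lies within distance one (Remark B.4).

## 4 Dual-Norm Rules

Dual norms distinguish a strong pull from a negligible one. They also give the bound
$$f(x)-f^\star\le\|\nabla f(x)\|_*\,(\|x-x_0\|+D).\tag{1}$$
This bound contains the unknown $D$, so it does not directly rank candidates. The following rule uses a compromise between gradient size and radius.

> **Algorithm 2: Selection by dual norm**
>
> 1. Set $J=\lceil\log_2\rho\rceil+1$. If $T<J$, return $x_0$.
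> 2. For $i=1,\dots,J$, run Algorithm 1 from $x_0$ with $R_i=2^i$ and $N=\lfloor T/J\rfloor$. Let $z_i$ be the queried point with the smallest dual gradient norm, and let $\nu_i$ be that norm.
> 3. If $\rho^{1/2}\le\ell^{1/3}$, return the $z_i$ that minimizes $\nu_i\sqrt{R_i}$.
> 4. Otherwise return the $z_i$ that minimizes $\nu_iR_i+\nu_i^2/\kappa$, where $\kappa=\ell^{2/3}J/T$.

**Theorem 4.1 (Price at level 2).** Let $P=\min\{T,\rho^{1/2},\ell^{1/3}\}$. Then
$$\frac{cP}{\log(2T)}\le\mathrm{PoA}_2\le CP\log(2\rho).$$
The upper bound is attained by Algorithm 2 or by returning $x_0$.

The lower bound, proved in Appendix B, rests on an exact cancellation. Let $\varphi$ be increasing and concave. At points where $H(y)\ge0$ and $\|\nabla H(y)\|_1=1$,
$$\bigl\|\nabla_{(t,y)}[\varphi(t+H(y))-\varphi(t)]\bigr\|_1=\bigl(\varphi'(t)-\varphi'(t+H)\bigr)+\varphi'(t+H)=\varphi'(t).$$
This is also the gradient norm of $-\varphi(t)$. For $-\varphi(t)$, a long move in $t$ gives a large decrease. For the bracket, it gains almost nothing. The gradient norm decays in the same way in both cases.

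The hard matrices in Theorems 3.1 and 4.1 have width polynomial in $T$. Width $2T+6$ suffices for rules that do not read the products $\langle g_i,g_j\rangle$.

DF-Muon with zero certificate weights, a choice its analysis permits, is a level-2 rule for $\ell=1$. Theorem 4.1 shows that at this level, knowledge of $L$ cannot be removed without a polynomial loss.

## 5 Displacement Rules

Star-convexity implies
$$\langle g_k,x_0-x_k\rangle\le\langle g_k,x_0-x^\star\rangle\le D\|g_k\|_*.\tag{2}$$
This is the one-gradient form of the certificate used by Defazio and Mishchenko (2023) and Demidovich et al. (2026). To complete the separation, we let this certificate control the weight decay and use an exponentially decreasing step size.

> **Algorithm 3: Certified weight decay**
>
> Set $\theta=\log(2\rho T)/T$ and $\delta_{-1}=1$. If $\theta>\log2$, return $x_0$.
>
> For $k=0,\dots,T-1$, return $x_k$ if $g_k=0$. Otherwise set
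> $$\eta_k=2\rho e^{-\theta k},\qquad \delta_k=\max\Bigl\{\delta_{k-1},\frac{\langle g_k,x_0-x_k\rangle}{\|g_k\|_*}\Bigr\},\qquad R_k=\max\{2\delta_k,\eta_k\},$$
> $$x_{k+1}=x_k-\eta_k\Bigl(u(g_k)+\frac{x_k-x_0}{R_k}\Bigr).$$
> Return $x_T$.

**Theorem 5.1 (Price at level 3).** For every $L>0$, $D\in[1,\rho]$, and $f\in\mathcal F(L,D)$, the output of Algorithm 3 has objective gap at most $520LD^2\log(2\rho T)/T$. Moreover,
$$\frac c{\log(2T)}\le\mathrm{PoA}_3\le520\log(2\rho T).$$

The proof is given in Appendices A and B.

Algorithm 3 needs only the normalized gradient $g_k/\|g_k\|_*$. In Euclidean geometry this equals $u(g_k)$, so the algorithm uses nothing beyond the trajectory. The same holds for any norm that is differentiable away from zero, because $g/\|g\|_*$ is then the gradient of the norm at $u(g)$. The polynomial prices thus come from the corners of the spectral ball.

## 6 Scale-Free Methods and Grid Search

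The obstruction of Section 3 extends beyond the update form of Definition 2.3. Consider $\mathbb R^d$ with the $\ell_\infty$ norm, which is the spectral geometry of diagonal matrices. Let a randomized method query $T$ gradients at arbitrary points and then submit $K$ candidates. Its error is that of its best candidate.

Call the method *scale-free* if, for each seed, its queries and candidates are unchanged when all observed gradients are multiplied by one positive diagonal matrix. Sign descent with momentum, Lion, and Adam or AdaGrad with zero damping have this property. So does Muon on diagonal problems. The property is preserved when learning rates and weight decays are computed from the iterates, even separately for each coordinate.

**Theorem 6.1 (Optimality of grid search).** Let $d=4K(K+1)T$. For every scale-free method with candidates $\hat x_1,\dots,\hat x_K$, there are $D\in[1,\rho]$ and a convex $f\in\mathcal F(1,D)$ such that
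$$\mathbb E\Bigl[\min_{i\le K}f(\hat x_i)-f^\star\Bigr]\ge\frac{c\min\{T,\rho^{2/K}\}}{K^3\log(2KT)}\cdot\frac{D^2}T.$$
Conversely, running Algorithm 1 for $\lfloor T/K\rfloor$ steps at each radius $\rho^{1/K},\rho^{2/K},\dots,\rho$ gives error at most $8K\rho^{2/K}LD^2/T$.

The proof is in Appendix C. For any fixed number of tuning runs, a scale-free adaptive rule therefore cannot improve the exponent of $\rho$ achieved by a geometric grid.

## 7 Related Work

**Adaptive scaling for Muon.** The closest work is Demidovich et al. (2026), whose question and function class we adopt. AdaGO (Zhang et al., 2025) and OptMuon (Yuan, 2026) compute the scale from gradient or momentum norms. Their guarantees, like that of DA-Muon, concern stationarity and do not conflict with our bounds on the gap of the returned point.

**Limits of non-Euclidean updates.** Richtárik and Qian (2026) show that a normalized step can increase the distance to a minimizer, and prove an $O(T^{-1/3})$ rate without a boundedness assumption. Parshakova et al. (2026) show nonconvergence of Muon on nonsmooth convex objectives. We use the same reduction to sign descent on diagonal matrices as they do. Guzmán and Nemirovski (2015) prove an $\Omega(LD^2/(T\log T))$ bound on $\ell_\infty$ balls of known radius. Our use of a smoothed maximum that reveals one coordinate per step comes from that line of work.

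**The price of adaptivity.** Carmon and Hinder (2024), Attia and Koren (2024), and Khaled and Jin (2024) prove polynomial prices in stochastic convex optimization. Those bounds rely on noise, and Carmon and Hinder note that line search makes adaptation nearly free for smooth problems with exact oracles. Our bounds are noiseless and come from the information that orthogonalization discards. Hübler et al. (2024) prove lower bounds for parameter-agnostic normalized momentum methods under relaxed smoothness. We are not aware of an earlier characterization of the price of distance adaptation for orthogonalized or sign updates.

**Scale-free methods and schedules.** Zhuang et al. (2022) study coordinatewise scale-freeness as a property of AdamW. Cutkosky and Boahen (2017) show a conflict between unknown gradient scale and unknown comparator norm for adversarial loss sequences. Theorem 6.1 concerns one fixed smooth convex function. The adaptivity of exponential step sizes, which Algorithm 3 exploits, was studied by Li et al. (2021).

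## 8 Conclusion

We determined the price of distance adaptation for three classes of Muon scale rules, up to logarithms. When the smoothness constant is unknown, the exponent of the distance uncertainty is $2$, $1/2$, or $0$, depending on the statistics observed.

The lower bounds use exact polar factors and a width that grows with $T$. They do not cover rules that read losses during the run, or nuclear norms of gradient differences, as SC-Muon does. The instances for Theorem 4.1 are star-convex, and whether its exponents persist for convex objectives remains open.

## References

- A. Attia and T. Koren (2024). How free is parameter-free stochastic optimization? *ICML*.
- K. Ball, E. Carlen, and E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- Y. Carmon and O. Hinder (2024). The price of adaptivity in stochastic convex optimization. *COLT*.
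- A. Cutkosky and K. Boahen (2017). Online learning without prior information. *COLT*.
- A. Defazio and K. Mishchenko (2023). Learning-rate-free learning by D-Adaptation. *ICML*.
- Y. Demidovich, A. Chakraborty, G. Malinovsky, A. Nedić, and P. Richtárik (2026). Distance-aware Muon: Adaptive step scaling for normalized optimization. arXiv:2605.18999.
- C. Guzmán and A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- F. Hübler, J. Yang, X. Li, and N. He (2024). Parameter-agnostic optimization under relaxed smoothness. *AISTATS*.
- M. Ivgi, O. Hinder, and Y. Carmon (2023). DoG is SGD's best friend. *ICML*.
- M. Jaggi (2013). Revisiting Frank–Wolfe. *ICML*.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- A. Khaled and C. Jin (2024). Tuning-free stochastic optimization. *ICML*.
- A. Khaled, K. Mishchenko, and C. Jin (2023). DoWG unleashed. *NeurIPS*.
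- D. Kovalev (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- X. Li, Z. Zhuang, and F. Orabona (2021). A second look at exponential and cosine step sizes. *ICML*.
- Y. Nesterov (2018). *Lectures on Convex Optimization*. Springer.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower (2026). Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.
- T. Pethick et al. (2025). Training deep learning models with norm-constrained LMOs. arXiv:2502.07529.
- P. Richtárik and X. Qian (2026). Broximal gradient descent in general norms. arXiv:2611.24645.
- G. Yuan (2026). OptMuon: Closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783.
- M. Zhang, Y. Liu, and H. Schaeffer (2025). AdaGrad meets Muon: Adaptive stepsizes for orthogonal updates. Preprint.
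- Z. Zhuang, M. Liu, A. Cutkosky, and F. Orabona (2022). Understanding AdamW through proximal methods and scale-freeness. *TMLR*.

## Appendix A. Proofs of the Upper Bounds

Write $\Delta_k=f(x_k)-f^\star$ and $y_k=x_k-x_0$. Smoothness gives $f(x)-f^\star\le\frac L2\|x-x^\star\|^2$. In particular, returning $x_0$ has price at most $T/2$. This also covers the cases in which Algorithms 2 and 3 return $x_0$ immediately.

### A.1 The fixed-radius estimate

**Lemma A.1.** Algorithm 1 satisfies $\|y_k\|\le R$ for all $k$. If $R\ge D$ and $N\ge1$, then
$$\Delta_N+(R-D)\min_{k<N}\|g_k\|_*\le\frac{8LR^2}{N+1}.$$

*Proof.* The first claim follows from convexity of the ball. Hence $\|x_{k+1}-x_k\|\le2\beta_kR$. Star-convexity gives $\langle g_k,y_k\rangle\ge\Delta_k-D\|g_k\|_*$. By smoothness,
$$\Delta_{k+1}\le(1-\beta_k)\Delta_k-\beta_k(R-D)\|g_k\|_*+2L\beta_k^2R^2.$$
Multiplying by $(k+1)(k+2)$ gives
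$$(k+1)(k+2)\Delta_{k+1}+2(k+1)(R-D)\|g_k\|_*\le k(k+1)\Delta_k+8LR^2.$$
Sum over $k<N$ and divide by $N(N+1)$. ∎

Taking $R=\rho$ proves the upper bound in Theorem 3.1. In Theorem 6.1, one grid radius lies in $[D,\rho^{1/K}D]$, and $\lfloor T/K\rfloor+1\ge T/K$. This proves the converse part of that theorem.

### A.2 Upper bound in Theorem 4.1

Choose an index $\circ$ with $2D\le R_\circ\le4D$, and put $E=LD^2J/T$. Lemma A.1 gives
$$\nu_\circ\le\frac{16LR_\circ}{N+1}\le\frac{64E}D,\qquad \nu_\circ R_\circ\le256E.$$
Let $i$ be the selected index. By (1), the error is at most $\nu_iR_i+\nu_iD$.

In Step 3, $\nu_i\sqrt{R_i}\le\nu_\circ\sqrt{R_\circ}$, and any two grid radii have ratio at most $2\rho$. Since $D\le R_\circ$,
$$\nu_iR_i+\nu_iD\le\nu_\circ R_\circ\Bigl(\sqrt{R_i/R_\circ}+\sqrt{R_\circ/R_i}\Bigr)\le512\sqrt{2\rho}\,E.$$

In Step 4, $\kappa D^2=E\ell^{2/3}/L$. The minimal score $W$ therefore satisfies
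$$W\le256E+4096EL\ell^{-2/3}\le2^{13}E\max\{1,L\ell^{-2/3}\}.$$
Since $1\le L\le\ell$,
$$\nu_iR_i\le W\le2^{13}\ell^{1/3}E,\qquad \nu_iD\le\sqrt{W\kappa D^2}\le2^{13/2}\ell^{1/3}E.$$
Finally, $J\le C\log(2\rho)$. ∎

### A.3 Upper bound in Theorem 5.1

A point with zero gradient is optimal, so assume that no gradient vanishes. For the analysis, define $\eta_T,\delta_T,R_T$ by the same formulas. By (2), $\delta_k\le D$. Since $\theta\le\log2$, we have $\eta_k\le2\eta_{k+1}$.

We first show by induction that $\|y_k\|\le2R_k$. If $R_k=\eta_k$, then $\|y_{k+1}\|\le\eta_k\le2R_{k+1}$. Otherwise $R_k=2\delta_k\le R_{k+1}$, and $y_{k+1}$ is a convex combination of $y_k$ and $-R_ku(g_k)$. The bound is preserved in both cases.

It follows that $\|x_{k+1}-x_k\|\le3\eta_k$. Also $\langle g_k,y_k\rangle\ge-\delta_k\|g_k\|_*\ge-\frac12R_k\|g_k\|_*$. Smoothness then gives
$$\Delta_{k+1}\le\Delta_k-\tfrac12\eta_k\|g_k\|_*+\tfrac92L\eta_k^2.$$

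Let $k_0$ be the first index with $\eta_k\le2D$. Then $k_0\le T$ because $\eta_T=1/T$, and $\eta_{k_0}\ge D$. For $k\ge k_0$ we have $R_k\le2D$, so $\|x_k-x^\star\|\le5D$ and $\Delta_k\le5D\|g_k\|_*$. Put $\xi_k=\eta_k/(10D)\le1/5$ and $G=450LD^2$. We obtain
$$\Delta_{k+1}\le(1-\xi_k)\Delta_k+G\xi_k^2,\qquad \Delta_{k_0}\le\tfrac{25}2LD^2\le G\xi_{k_0}.$$
The bound $\Delta_k\le G(\xi_k+\theta)$ now follows by induction, because
$$(1-\xi_k)(\xi_k+\theta)+\xi_k^2=(1-\theta)\xi_k+\theta\le\xi_{k+1}+\theta.$$
At $k=T$ it gives $\Delta_T\le450LD^2(0.1+\log(2\rho T))/T$, which implies the claim. ∎

## Appendix B. Proofs of the Lower Bounds for Scale Rules

We first work with vectors, the $\ell_\infty$ norm, and the initial point $0$. Section B.3 transfers the construction to matrices.

### B.1 Two smoothed maxima

We use two standard facts.

- For $q\ge2$, the gradient of $\frac12\|\cdot\|_q^2$ is $(q-1)$-Lipschitz from $\ell_q$ to its dual (Ball et al., 1994).
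- In any norm, a differentiable convex function $g$ is $L$-smooth if and only if $g(z+v)\le g(z)+\langle\nabla g(z),v\rangle+\frac L2\|v\|^2$ for all $z,v$ (Nesterov, 2018, Theorem 2.1.5).

For $n\ge3$ and $z\in\mathbb R^n$, put
$$M(z)=\max\{0,z_1,\dots,z_n\},\qquad \psi(z)=\tfrac12\|z_+\|_q^2,\qquad q=2\log n,\qquad\Gamma=6\log n.$$
The function $\psi$ is convex, and its gradient is that of $\frac12\|\cdot\|_q^2$ evaluated at $z_+$. It is therefore $\Gamma$-smooth in $\ell_\infty$, since $(q-1)n^{2/q}\le\Gamma$. Its gradient is nonnegative and supported on $\{j:z_j>0\}$. Moreover,
$$\psi(z)\ge\tfrac12M(z)^2,\qquad\|\nabla\psi(z)\|_1\ge\|z_+\|_q\ge M(z).\tag{3}$$
For $0<w\le1$, define
$$h(z)=\min_{s\in\mathbb R}\Bigl\{\frac{s^2}2+\frac{\psi(z-s\mathbf 1)}w\Bigr\},\qquad \Theta(z)=\min_{s\ge0}\Bigl\{s+\frac{\psi(z-s\mathbf 1)}w\Bigr\}.$$

**Lemma B.1.** Both functions are convex and $(\Gamma/w)$-smooth, and have nonnegative gradients. With $M=M(z)$:

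(a) The function $h$ is positively homogeneous of degree two, and
$$\frac{M^2}{2(1+w)}\le h(z)\le\frac{M^2}2,\qquad \frac M{1+w}\le\|\nabla h(z)\|_1\le M.$$
Also, $\partial_jh(z)>0$ if and only if $z_j>\|\nabla h(z)\|_1$.

(b) We have $(M-w)_+\le\Theta(z)\le M$ and $\|\nabla\Theta(z)\|_1\le1$. If $M>w$, then $\|\nabla\Theta(z)\|_1=1$, and $\partial_j\Theta(z)>0$ implies $z_j>M-w$.

*Proof.* Both minima are attained, and partial minimization preserves convexity. Keeping a minimizer $s$ fixed gives a quadratic upper bound with constant $\Gamma/w$ and linear term $w^{-1}\nabla\psi(z-s\mathbf 1)$. By convexity this vector is the gradient, and smoothness follows. Its $j$th entry is positive exactly when $z_j>s$. The choice $s=M$ gives both upper bounds on the values.

For $h$, homogeneity is immediate. The lower bound follows by minimizing $s^2/2+(\max_jz_j-s)_+^2/(2w)$. Optimality in $s$ means $s=\|\nabla h(z)\|_1$, and (3) gives $ws\ge M-s$. If $s>0$, some $z_j$ exceeds $s$, so $s\le M$.

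For $\Theta$, optimality gives $\|\nabla\Theta(z)\|_1\le1$, with equality if $s>0$. By (3), $s\ge M-w$. Together with $\Theta(z)\ge s\ge0$, this proves (b). ∎

### B.2 The hard family

Fix $R\ge32$ and $\gamma\in[1/T,1]$. Set
$$n=T+3,\qquad w=\frac1{2n},\qquad\tau=\frac\gamma{32nR},\qquad L_+=4n\Gamma,\qquad L_-=\frac{\gamma L_+}R.$$
Let $A=\operatorname{diag}(a_j)$ with $a_j=(1+w)^{1-j}\in[0.6,1]$, and let $y^\star_j=1-(j-1)w\in(\frac12,1]$. For $v,y\in\mathbb R^n$, define
$$F(v)=\frac\gamma{2R}h(Av),\qquad H(y)=\Theta(y^\star-y).$$
Let $\chi$ equal $1$ on $(-\infty,R]$, equal $\gamma$ on $[2R,\infty)$, and be affine in between. Put $\varphi(t)=\int_0^t\chi$, which is increasing and concave. For $\lambda,\mu\in\{\tau,1\}$, define
$$Q(v)=F(v)-\tau\sum_{j\le n-2}v_j-\mu\tau v_{n-1}-\lambda\bigl(\tau v_n+\varphi(v_n)\bigr),$$
$$B(v,y)=\varphi\bigl(v_{n-1}+H(y)\bigr)-\varphi(v_{n-1})+\psi(-y),\qquad f_{\lambda,\mu}=Q+\mu B.$$

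**Lemma B.2 (Far and near instances).**

(a) We have $f_{1,\tau}\in\mathcal F(L_-,8R)$. Its gap is at least $R/5$ wherever $v_n\le R/2$.

(b) We have $f_{\tau,\tau}\in\mathcal F(L_-,1)$. If $\gamma R\ge512$, then also $f_{\tau,1}\in\mathcal F(L_+,1)$. Both have gap at least $\gamma R/128$ wherever $v_n\ge R/2$.

*Proof.* Write $V=M(v)$. Since $w\le1/8$, Lemma B.1 gives
$$\frac{\gamma V^2}{16R}\le F(v)\le\frac{\gamma V^2}{4R},\qquad\|\nabla F(v)\|_1\le\frac{\gamma V}{2R}.\tag{4}$$
Using $\varphi(v_n)\le V$ and $(n+1)\tau\le\gamma/(16R)$, we get
$$Q(v)\ge\frac\gamma{16R}V(V-1)-\mathbf 1_{\{\lambda=1\}}\varphi(v_n).\tag{5}$$

*Smoothness.* The function $Q$ has smoothness constant at most $(\gamma n\Gamma+1)/R\le2\gamma n\Gamma/R$. The map $(v,y)\mapsto v_{n-1}+H(y)$ is $2$-Lipschitz and $2n\Gamma$-smooth. Also $0<\chi\le1$, and $\chi$ is $(1/R)$-Lipschitz. Hence $B$ has smoothness constant at most $2n\Gamma+5/R+\Gamma\le3n\Gamma$. The total is at most $L_-$ for $\mu=\tau$ and at most $L_+$ for $\mu=1$.

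*Minimizers.* The function $Q$ is convex. It grows quadratically in $V$ and at least linearly in the negative parts of the coordinates, so it has a minimizer $v^\star$. Since $B\ge0$ and $B(v^\star,y^\star)=0$, the point $z^\star=(v^\star,y^\star)$ minimizes $f_{\lambda,\mu}$.

Stationarity gives $\partial_jF(v^\star)>0$ for every $j$. With $s=\|\nabla h(Av^\star)\|_1$, Lemma B.1 yields
$$0<s<a_jv_j^\star\le(1+w)s\quad\text{for all }j.\tag{6}$$
If $\lambda=\tau$, then $Q(v^\star)\le Q(0)=0$ and (5) imply $v^\star\in(0,1]^n$.

If $\lambda=1$, then $\gamma s/(2R)\ge\partial_nF(v^\star)\ge\gamma$. Hence $s\ge2R$, and every $v_j^\star$ exceeds $2R$. In particular $\chi(v_n^\star)=\gamma$, so
$$0.6\,\frac{\gamma s}{2R}\le\|\nabla F(v^\star)\|_1\le\gamma+n\tau.$$
This gives $s\le4R$. By (6), $v^\star\in[2R,8R]^n$.

*Gaps.* The gap at $(v,y)$ is at least $Q(v)-Q(v^\star)$. If $\lambda=\tau$ and $v_n\ge R/2$, then (5) and $Q(v^\star)\le0$ give the bound $\gamma R/128$. If $\lambda=1$ and $v_n\le R/2$, then
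$$Q(v)\ge-\frac1{64R}-\frac R2,\qquad Q(v^\star)\le Q(R\mathbf 1)\le-\frac{3R}4.$$
The difference is at least $R/5$.

*Star-convexity.* For a function $g$ of $z=(v,y)$, let
$$\sigma_g=\langle\nabla g(z),z-z^\star\rangle-g(z)+g(z^\star).$$
This quantity is linear in $g$ and nonnegative for convex $g$. We must show $\sigma_Q+\mu\sigma_B\ge0$.

Write $t=v_{n-1}$, $t^\star=v_{n-1}^\star$, and $H=H(y)$. Convexity gives $\langle\nabla H(y),y-y^\star\rangle\ge H$. The first two terms of $B$ therefore contribute to $\sigma_B$ at least
$$(t+H-t^\star)\chi(t+H)-(t-t^\star)\chi(t)-\int_t^{t+H}\chi=\int_t^{t+H}(r-t^\star)\chi'(r)\,dr=:I.$$
By homogeneity, the last term of $B$ contributes
$$\psi(-y)+\langle\nabla\psi(-y),y^\star\rangle\ge\psi(-y)\ge\tfrac12(H-1)_+^2,$$
where we used $H\le1+M(-y)$. Thus $\sigma_B\ge I+\frac12(H-1)_+^2$.

The derivative $\chi'$ vanishes outside $[R,2R]$ and takes values in $[-1/R,0]$. If $\lambda=1$, then $t^\star\ge2R$, so $I\ge0$ and we are done.

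Let $\lambda=\tau$. Then $t^\star\ge0$, so $I\ge-2H$ and
$$\sigma_B\ge\tfrac12(H-1)_+^2-2H\ge-4.$$
The middle expression is nonnegative for $H\ge6$. Also $I=0$ if $t+H\le R$. Hence $\sigma_B<0$ is possible only if $t>R-6$, and then $V\ge R/2$. In that case, convexity of $Q-F$, homogeneity of $F$, the bound $\|v^\star\|_\infty\le1$, and (4) give
$$\sigma_Q\ge\sigma_F\ge F(v)-\|\nabla F(v)\|_1\ge\frac\gamma{16R}V(V-8)\ge\frac{\gamma R}{128}.$$
This is at least $4\mu$ if $\mu=\tau$, and also if $\mu=1$ and $\gamma R\ge512$. ∎

### B.3 Matrix instances with identical observations

Split the $2n$ coordinates into three groups:
$$I_0=\{v_1,\dots,v_{n-2}\},\qquad I_1=\{v_n\},\qquad I_2=\{v_{n-1},y_1,\dots,y_n\}.$$
Let $\Lambda$ be diagonal with entries $1$, $\lambda$, and $\mu$ on these groups, respectively.

Put $N=\lceil4/\tau^2\rceil$. The Euclidean norms of strictly positive probability vectors in $\mathbb R^N$ fill the interval $[N^{-1/2},1)$. For each coordinate $i$, we can therefore choose such a vector $\pi_i$ with
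$$\Lambda_{ii}\|\pi_i\|_2=\tau/2.\tag{7}$$

Let $d=2nN$, and divide the diagonal of a $d\times d$ matrix $X$ into $2n$ blocks of length $N$. Let $(\Pi X)_i$ be the $\pi_i$-weighted average of block $i$. Let $\iota z$ be the diagonal matrix that equals $z_i$ throughout block $i$. The adjoint $\Pi^*g$ is diagonal with blocks $g_i\pi_i$, so
$$\Pi\iota z=z,\qquad\|\Pi X\|_\infty\le\|X\|,\qquad\|\Pi^*g\|_*=\|g\|_1,\qquad u(\Pi^*g)=\iota\operatorname{sign}(g).\tag{8}$$

Define $\tilde f_{\lambda,\mu}=f_{\lambda,\mu}\circ\Pi$. By (8), it has the same optimal value and lies in the same class $\mathcal F(L,D)$ as $f_{\lambda,\mu}$, with star center $\iota z^\star$. The map $\Pi$ depends on $(\lambda,\mu)$, but $\iota$ does not.

**Lemma B.3 (Indistinguishability).** Fix the seed and let $x_0=0$. A level-1 rule produces the same iterates on every $\tilde f_{\lambda,\mu}$. A level-2 rule produces the same iterates on $\tilde f_{1,\tau}$ and $\tilde f_{\tau,1}$. All iterates lie in the range of $\iota$. These statements remain true if all the objectives are multiplied by one positive constant.

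*Proof.* Consider the nested convex cones
$$Z_k=\{(v,y):v_{k+1}=\dots=v_n,\ \ y\ge0,\ \ y_{k+1}=\dots=y_n=0\}.$$
Take $z\in Z_k$ with $k<T$, and write $S=v_n$. For $j\ge k+2$,
$$a_jS\le\frac{M(Av)}{1+w},\qquad y_j^\star-y_j\le M(y^\star-y)-w.$$
Also $M(y^\star-y)\ge y^\star_{k+1}>w$. Lemma B.1 shows that $\partial_jF=\partial_jH=0$ for these $j$, that $\nabla H\le0$, and that $\|\nabla H\|_1=1$. Since $y\ge0$, the term $\psi(-y)$ has zero gradient.

Consequently $\nabla f_{\lambda,\mu}(z)=\Lambda\mathsf g(z)$, where $\mathsf g$ does not depend on $(\lambda,\mu)$:
$$\mathsf g_{v_j}=\partial_jF-\tau\quad(j\le n-2),\qquad\mathsf g_{v_n}=-\tau-\chi(S),$$
$$\mathsf g_{v_{n-1}}=-\tau-\chi(S)+\chi(S+H),\qquad\mathsf g_y=\chi(S+H)\nabla H.$$
This vector has two properties:

1. Its $v_j$ entries are negative and its $y_j$ entries are zero for all $j\ge k+2$.
2. It is nonpositive on $I_1\cup I_2$, and its sums over $I_1$ and $I_2$ are equal.

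Suppose inductively that the runs agree up to $x_k$, with $x_j=\iota z_j$ and $z_j\in Z_j$. Their gradients are $g_j=\Pi^*\Lambda\mathsf g(z_j)$. By (7),
$$\langle g_i,g_j\rangle=\frac{\tau^2}4\langle\mathsf g(z_i),\mathsf g(z_j)\rangle.$$
If $\mathsf m$ is a nonnegative combination of the $\mathsf g(z_j)$, then $u(\Pi^*\Lambda\mathsf m)=\iota\operatorname{sign}(\mathsf m)$. Thus no level-1 statistic depends on $(\lambda,\mu)$.

Property 2 is preserved by nonnegative combinations, so
$$\|\Pi^*\Lambda\mathsf m\|_*=\|\mathsf m_{I_0}\|_1+(\lambda+\mu)|\mathsf m_{v_n}|.$$
For the combination that defines $u_k$, the condition $\alpha_{kk}>0$ forces $\operatorname{sign}(\mathsf m)=-1$ at every coordinate of $I_1\cup I_2$ where $\mathsf g(z_k)\ne0$. Hence
$$\langle g_k,u_k\rangle=\langle\mathsf g(z_k)_{I_0},\operatorname{sign}(\mathsf m_{I_0})\rangle+(\lambda+\mu)|\mathsf g(z_k)_{v_n}|.$$
The level-2 statistics therefore depend on $(\lambda,\mu)$ only through $\lambda+\mu$.

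The rule thus makes the same choices in the runs being compared. Properties 1 and 2 give $-\operatorname{sign}(\mathsf m)\in Z_{k+1}$. The same holds for the earlier directions because the cones are nested. Since $\omega_{kj}\ge0$, we conclude that $x_{k+1}\in\iota Z_{k+1}$. A common positive factor does not affect the argument. ∎

Condition (7) was used only for the products $\langle g_i,g_j\rangle$. If the rule does not read them, one may take $N=1$.

### B.4 Lower bounds in Theorems 3.1, 4.1, and 5.1

*A bound for every level.* Apply $H$ to the diagonal of an $n\times n$ matrix. This is a convex objective in $\mathcal F(2n\Gamma,1)$ with minimum zero. As in Lemma B.3, each step reaches at most one new coordinate. The output therefore has $y_{T+1}=0$ and gap at least $y^\star_{T+1}-w\ge1/2$.

After dividing the objective by $2n\Gamma$, we obtain $\mathrm{PoA}_i\ge c/\log(2T)$ for all $i$. This proves the lower bound in Theorem 5.1. It also allows us to assume below that the target value $P$ is at least $2^{16}$.

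*Parameters for levels 1 and 2.* Take $\gamma=1/P$, use $\tilde f_{1,\tau}$ as the far instance, and choose:

| Level | $P$ | $R$ | Near instance |
|---|---|---|---|
| 1 | $\min\{T,\rho^2\}$ | $\sqrt P/8$ | $\tilde f_{\tau,\tau}$ |
| 2 | $\min\{T,\rho^{1/2},\ell^{1/3}\}$ | $P^2/8$ | $\tilde f_{\tau,1}$ |

In both rows, $R\ge32$, $8R\le\rho$, and $\gamma\ge1/T$. In the second row, $\gamma R=P/8\ge512$ and $L_+/L_-=P^3/8\le\ell$. After division by $L_-$, both instances in each row have parameters in the allowed ranges. This division does not change the error ratios. The width is polynomial in $T$ because $P\le T$.

*The two alternatives.* By Lemma B.3, the output has the same distribution on the far and near instances. Let $S$ be its $v_n$ coordinate. If $S\le R/2$, Lemma B.2 shows that the error ratio on the far instance is at least
$$\frac{R/5}{L_-(8R)^2/T}=\frac{PT}{320L_+}.$$
If $S>R/2$, the ratio on the near instance is at least
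$$\frac{\gamma R/128}{L_-/T}=\frac{PT}{8192L_+}\quad\text{at level 1},\qquad\frac{\gamma R/128}{L_+/T}=\frac{PT}{1024L_+}\quad\text{at level 2}.$$
One of the two events has probability at least $1/2$. Since $L_+\le CT\log(2T)$, both lower bounds follow.

At level 1, we may delete $B$ and the variable $y$. The minimizer and gap estimates used only $Q$, and the gradients still have the form $\Lambda\mathsf g$ with property 1. The two instances are then convex, as claimed in Theorem 3.1. ∎

**Remark B.4 (The DA-Muon trajectory).** On $\tilde f_{\tau,\tau}$, each DA-Muon step increases $v_n$ by its step size, which is at least $\max\{r,v_n\}/\sqrt{k+1}$. Hence
$$\|x_T-x_0\|\ge r(1+T^{-1/2})^{T-1}\ge r2^{\sqrt T-1}.$$

## Appendix C. Proof of the Lower Bound for Scale-Free Methods

### C.1 Instances

Take $x_0=0$, and use $K$ blocks $x_1,\dots,x_K\in\mathbb R^n$. Set
$$n=4(K+1)T,\qquad w=\frac1n,\qquad\kappa=\frac w{4K\Gamma},\qquad\tau=\frac\kappa{128n\rho^2},\qquad R_b=\rho^{b/K}\quad(0\le b\le K).$$
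Let $h$ and $\Gamma$ be as in Section B.1 for these $n$ and $w$. Draw independent slopes $a_{bj}$ with $\log a_{bj}$ uniform on $[-1,0]$, and put $A_b=\operatorname{diag}(a_{bj})$. Define
$$f_0(x)=\kappa\sum_{b=1}^Kh(A_bx_b)+\frac\tau2\sum_{b,j}(x_{bj}-R_b)^2,\qquad f_{bj}(x)=f_0(x)+\frac14(x_{bj}-R_b)^2.$$
These functions are strongly convex, separable over blocks, and $1$-smooth. We say that $f_0$ has index $0$ and $f_{bj}$ has index $b$.

The *rank* of a point $x$ is the largest $b$ with $\max_jx_{bj}\ge R_b/2$, or $0$ if there is no such $b$.

**Lemma C.1.** An instance of index $b$ belongs to $\mathcal F(1,R_b)$. At every point whose rank differs from $b$, its gap is at least
$$R_b^2\min\{1/32,\ \kappa\rho^{2/K}/256\}.$$

*Proof.* By Lemma B.1, the partial derivatives of $h$ are nonnegative and vanish at nonpositive coordinates. Stationarity therefore puts the minimizer of each block $b'$ in $[0,R_{b'}]^n$.

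For $b'\ne b$, the block objective has value at most $\tau n\rho^2/2=\kappa/256$ at zero. It is everywhere at least $\kappa M(x_{b'})^2/(4e^2)$. Its minimizer thus has norm at most one, which proves the first claim.

If $x$ has rank $b'>b$, the gap in block $b'$ is at least
$$\frac{\kappa R_{b'}^2}{16e^2}-\frac\kappa{256}\ge\frac{\kappa R_{b'}^2}{256}\ge\frac{\kappa\rho^{2/K}R_b^2}{256}.$$
If $x$ has rank below $b$, then $x_{bj}<R_b/2$, and block $b$ has value at least $R_b^2/16$. Its value at $R_be_j$ is at most $\kappa R_b^2\le R_b^2/32$. ∎

### C.2 Few coordinates become active

Call $(b,j)$ *active* at $x$ if $\partial_jh(A_bx_b)>0$. Let $E_{bj}$ be the event that it is active at some query of the run on $f_0$. Probabilities are over the slopes and the seed.

**Lemma C.2.** For every block $b$, some $j$ satisfies $\Pr(E_{bj})\le1/(2(K+1))$.

*Proof.* Fix $j$, and consider an auxiliary run on $f_0$ with $a_{bj}$ replaced by zero. This run is independent of $a_{bj}$.

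Suppose $(b,j)$ is inactive at $x$, and let $s\ge0$ be the minimizer in the definition of $h(z)$ at $z=A_bx_b$. Then $z_j\le s$, so replacing $z_j$ by zero does not change $(z-s\mathbf 1)_+$. It therefore changes neither the optimal $s$ nor the gradient. Hence the two runs make the same queries up to and including the first query at which $(b,j)$ is active.

At that query, let $M'=\max\{0,\max_{i\ne j}a_{bi}x_{bi}\}$. By Lemma B.1, either
$$a_{bj}x_{bj}>M'\qquad\text{or}\qquad\frac{M'}{1+w}<a_{bj}x_{bj}\le M'.$$
At each query of the actual run, the first alternative holds for at most one $j$. At each query of the auxiliary run, the second confines $\log a_{bj}$ to an interval of length at most $\log(1+w)\le w$. This interval is independent of $a_{bj}$. A union bound gives
$$\sum_j\Pr(E_{bj})\le T+nTw=2T.$$
Dividing by $n$ proves the claim. ∎

### C.3 Proof of Theorem 6.1

The $K$ candidates produced on $f_0$ omit at least one of the $K+1$ ranks. Hence some rank $b$ is omitted with probability at least $1/(K+1)$. If $b=0$, use the instance $f_0$.

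Otherwise choose $j$ from Lemma C.2 and use $f_{bj}$. Outside $E_{bj}$, at every query of the run on $f_0$, the gradient of $f_{bj}$ is obtained from that of $f_0$ by multiplying coordinate $(b,j)$ by the constant $1+1/(2\tau)$. By scale-freeness and induction on the queries, the two runs then have the same candidates. So with probability at least $1/(2(K+1))$, no candidate produced on $f_{bj}$ has rank $b$.

In either case, Lemma C.1 with $D=R_b$ bounds the expected error below by
$$\frac{D^2}{2(K+1)}\min\Bigl\{\frac1{32},\frac{\kappa\rho^{2/K}}{256}\Bigr\}.$$
By averaging, the same bound holds for some fixed choice of slopes. Since $\kappa^{-1}\le CK^2T\log(2KT)$, the theorem follows. ∎
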